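# Minimax Generalization Error of Cycle-Space Estimation over All Noise Levels in DC Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-space detectors of false data injection attacks learn the null space of the DC measurement model from $T$ snapshots of branch flows. Their known guarantee, an excess generalization error of order $1/T$ that is smallest for a Minimum Cycle Basis (MCB), is a small-noise expansion. We determine the best guarantee that holds uniformly over signal-to-noise ratios. Consider a connected grid $G$ with $n\ge3$ buses and $m$ metered branches, unknown reactances, Gaussian states of unknown covariance, and white Gaussian noise of variance $\sigma^2$. For $T\ge 2m$, the minimax excess error of an estimated orthonormal null-space basis is $\sigma^2\Phi(G)/\sqrt T$, up to absolute constants. Here $\Phi(G)$ is an explicit function of the most balanced distribution on the spanning trees of $G$. Cycle-by-cycle total least squares on an MCB has this order of error on bounded-degree planar grids with linearly many independent cycles. For every cycle basis, however, it loses a factor $\Omega(\sqrt{\log n})$ on cubic graphs of logarithmic girth and $\Omega(\sqrt n)$ on complete graphs. The upper bounds make no claim of computational efficiency.

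## I. Introduction

Grid operators screen meter readings against linear relations that valid measurements must satisfy. A False Data Injection Attack (FDIA) that respects these relations passes the test [1]. When line parameters are uncertain, the relations must be learned from past measurements. Errors in the learned relations inflate the residual of clean data and force the alarm threshold upward.

Li et al. [2] proposed the Cycle-Space Detector (CSD), which fits one null vector to each cycle of a cycle basis by Total Least Squares (TLS). To first order in the noise, they showed that a cycle $c$ has generalization error

$$\sigma^2\Big(1+\frac{|c|-1}{T-|c|}\Big),\tag{1}$$

and concluded that the MCB is the best basis. Subsequent work carried the error analysis of the singular-vector estimator to higher orders [3]. It also reconstructed the cycle space without the topology, using the MCB estimator as the benchmark [4].

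These studies analyze particular estimators. Moreover, (1) requires the noise to be small relative to every direction in which the flows vary. Strongly correlated loads can leave many directions weakly excited. We therefore ask for the best guarantee that, like (1), depends only on the topology, $T$ and $\sigma$, but holds at every signal strength.

For unstructured principal component analysis, gap-free excess-risk bounds of order $T^{-1/2}$ are known [5], as are lower bounds [6]. For subspaces restricted to a given family, Cai, Li and Ma [7] bound the subspace error through metric entropies of that family, assuming comparable signal eigenvalues. Those entropies must be found separately for each family. We know of no earlier determination of the minimax error for the weighted cycle spaces of a general graph.

Our main result is that, in the Gaussian DC model with $T\ge2m$, the minimax excess error over orthonormal estimates is of order $\sigma^2\Phi(G)/\sqrt T$ on every topology, with no logarithmic gap. For edge-transitive grids, $\Phi(G)=\sqrt{(n-1)(m-n+1)}$.

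The lower bound adapts the van Trees method [8], [6] to perturbations of the reactances. The main new step in the upper bound covers all weighted cycle spaces of a graph, however unequal the reactances, by counting sums of spanning trees. It combines Welch's tensor-power argument [9], which is related to Barvinok's treatment of group orbits [10], with a maximum-entropy count of lattice points [11].

Section II defines the model and $\Phi$. Section III gives the lower bound, and Section IV matches it. Section V compares the optimum with the CSD, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

Let $G=(V,E)$ be connected, with $n\ge3$ buses and $m$ branches. Parallel branches are allowed, and self-loops are not. Put $r=n-1$ and $k=m-n+1$. We assume $k\ge1$, since a tree has no null vectors to estimate.

With incidence matrix $B\in\mathbb R^{m\times n}$ and susceptances $b\in(0,\infty)^m$, the Jacobian is $H_b=\operatorname{diag}(b)B$. Let $P_b$ be the orthogonal projection onto $\operatorname{Col}(H_b)$. Then $Q_b=I-P_b$ projects onto the weighted cycle space $\operatorname{Null}(H_b^\top)$, which has dimension $k$.

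The training matrix $Z=\bar Z+\mathcal E\in\mathbb R^{m\times T}$ has independent columns $z=H_bx+\varepsilon$, where $x\sim\mathcal N(0,S)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ are independent. The signal covariance is $\Sigma=H_bSH_b^\top$. The analysis in [2] uses $S=I$.

An estimator returns $k$ unit vectors $\hat{\mathbf n}_i$. With $M=\sum_i\hat{\mathbf n}_i\hat{\mathbf n}_i^\top$, its total generalization error on a fresh snapshot is

$$E_{\rm gen}=\sum_i\mathbb E(z^\top\hat{\mathbf n}_i)^2=k\sigma^2+\mathbb E\operatorname{tr}(M\Sigma).$$

**Definition 1 (Minimax excess).** The *excess* of an estimator is $\sigma^{-2}\mathbb E\operatorname{tr}(M\Sigma)$. Its *worst-case excess* is the supremum over $b$ and $S\succeq0$. Let $R(G,T)$ be the infimum of the worst-case excess over possibly randomized estimators that know $G$ and $\sigma$ and return orthonormal vectors.

Orthonormality prevents an estimator from reporting one well-estimated direction $k$ times. Averaging over the randomization, we may equivalently use deterministic estimators with values in

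$$\mathcal M=\{M:0\preceq M\preceq I,\ \operatorname{tr}M=k\},$$

the convex hull of the rank-$k$ projections. By scaling, we set $\sigma=1$ from now on. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only absolute constants unless stated otherwise.

**Definition 2 (Balanced load).** Let $\rho$ be the point of least Euclidean norm in the convex hull of the indicator vectors of spanning trees. Put $\kappa_e=1-\rho_e$, $\mu_e=\min(\rho_e,\kappa_e)$, and

$$\Phi(G)=\max_{0<t\le1}\sqrt t\sum_{e:\,\kappa_e\ge t}\sqrt{\rho_e},\qquad \Psi(G)=\sum_e\sqrt{\rho_e\kappa_e}.\tag{2}$$

Thus $\rho_e$ is the probability that branch $e$ lies in a random spanning tree that uses the branches as evenly as possible. It is Fujishige's lexicographically optimal base [12].

Write $\operatorname{rk}F$ for the size of a maximal forest in $F\subseteq E$, and $\rho(F)=\sum_{e\in F}\rho_e$. Parts (a) and (b) of the next lemma are classical.

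**Lemma 1 (Properties of the load).** Let $F=\{e:\rho_e\le y\}$ be any sublevel set.

(a) $\rho(F)=\operatorname{rk}F$.

(b) If $f$ is continuous and concave on $[0,1]$, and $\rho'$ is an average of indicators of maximal forests of $F$, then $\sum_{F}f(\rho'_e)\le\sum_Ff(\rho_e)$.

(c) Every $\rho_e$ and every nonzero $\kappa_e$ is at least $1/m$, and $1\le\Phi\le\Psi\le\sqrt{rk}$.

(d) If $G$ is edge-transitive, then $\Phi=\Psi=\sqrt{rk}$. If $G$ is 3-edge-connected, then $\Psi\le\sqrt3\,\Phi$.

The proof is in Appendix A.

## III. Lower Bound via Reactance Perturbation

Strong flows reveal the reactances, while very weak flows make errors in them harmless. The hard instances lie between these extremes. We choose a limit of grids in which $(P_b)_{ee}=\rho_e$ and perturb every susceptance independently. We then excite each load level as strongly as the estimate in Appendix B allows without revealing the perturbation.

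**Proposition 1 (Lower bound).** For every $T\ge1$,

$$R(G,T)\gtrsim\Phi(G)/\sqrt T.$$

If $G$ is edge-transitive and it is known that $|\log b_e|\le\eta\le1$ for all $e$, the minimax excess is still $\gtrsim\eta\,\Phi(G)/\sqrt T$.

The proof is in Appendix B. In particular, no orthonormal estimator has a $1/T$ guarantee at all signal strengths. This does not contradict (1), because the hard signal strength depends on $T$.

## IV. Cycle-Space Estimation at the Optimal Rate

### A. Covering the Weighted Cycle Spaces

Let $J$ be the least integer with $4^J\ge m$. For $1\le j\le J$, define

$$F_j=\{e:\kappa_e\ge4^{-j}\}.$$

Let $Q_b^j$ project onto the vectors of $\operatorname{Null}(H_b^\top)$ supported on $F_j$, and let $\mathcal Q_j=\{Q_b^j:b>0\}$. By Lemma 1, $Q_b^j$ has rank $k-s_j$, where $s_j=\sum_{e\notin F_j}\kappa_e$. In particular, $s_J=0$ and $Q_b^J=Q_b$. Finally, put

$$g(x)=(1+x)\log(1+x)-x\log x,\qquad h_j(N)=\sum_{e\in F_j}g(N\mu_e).$$

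All nets below refer to the Frobenius norm.

**Proposition 2 (Covering numbers).**

(a) For every integer $N\ge1$, the set $\mathcal Q_j$ has a net with at most $2\exp h_j(N)$ elements and squared radius at most $2(h_j(N)+1)/N$.

(b) For a fixed matrix $Y$ with $m$ rows, let $\mathcal U_Y$ consist of all $\pm QY/\|QY\|_F$ with $Q\in\bigcup_j\mathcal Q_j$ and $QY\ne0$. For $0<\epsilon\le1$, it has an $\epsilon$-net of log-cardinality $\lesssim\Phi\sqrt m\,\log(2/\epsilon)$.

The proof is in Appendix C.

### B. Estimators

The *joint estimator* minimizes $\|QZ\|_F$ over the closure of $\{Q_b:b>0\}$. Our bound for it involves $\Psi$, which can exceed $\Phi$ by an unbounded factor. For example, attach $2^{p-i}$ rings of length $4^i$ to one bus, for $i=1,\dots,p$. Then $\Phi\asymp2^p$ and $\Psi\asymp p2^p$.

To reach $\Phi$ on every graph, we use a Bayes rule that moves through $F_1\subseteq F_2\subseteq\cdots$. It stops when its uncertainty about the cycles inside $F_j$ supplies enough low-variance directions to replace the $s_j$ missing null vectors. The minimax theorem then removes the dependence on the prior.

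**Proposition 3 (Upper bounds).** Let $T\ge2m$.

(a) The joint estimator has worst-case excess $\lesssim\Psi(G)/\sqrt T$.

(b) $R(G,T)\lesssim\Phi(G)/\sqrt T$.

(c) There is an orthonormal estimator that knows only $m$ and $n$ and, on every $G$, has worst-case excess

$$\lesssim\sqrt{\frac{rk\log n}{T}}+\frac{m\log n}{T}.$$

The proof is in Appendices D and E.

### C. Optimal Generalization Error

Propositions 1 and 3(b) give the main result.

**Theorem 1 (Minimax excess over all noise levels).** In the model of Section II, for every $G$ and every $T\ge2m$,

$$\boxed{\,R(G,T)\asymp\frac{\Phi(G)}{\sqrt T}\,}$$

By Lemma 1(d), the joint estimator attains this order on every edge-transitive or 3-edge-connected grid. The range of the theorem includes the training size $T=2m$ used to validate (1) in [2].

## V. Comparison with Cycle-Basis Detectors

For each cycle $c$ of a basis $\mathcal C$, the CSD returns a unit eigenvector for the least eigenvalue of $Z_cZ_c^\top$. Here $Z_c$ contains the rows of $Z$ indexed by $c$. These vectors need not be orthogonal. We score them as [2] does, by summing their errors.

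**Proposition 4 (Worst case of the CSD).** Let $G$ have girth $\gamma$, and let $T\ge2m$. For every cycle basis $\mathcal C$, the worst-case excess $R_{\mathcal C}$ of the CSD satisfies

$$k\sqrt{\gamma/T}\ \lesssim\ R_{\mathcal C}\ \lesssim\ \sum_{c\in\mathcal C}\sqrt{|c|/T}.$$

The lower bound already holds with $S=I$ and equal susceptances.

For bounded degrees, a $T^{-1/2}$ obstruction also holds with the isotropic states of [2] and for nonorthogonal outputs.

**Proposition 5 (Isotropic states).** Let $G$ have maximum degree $d$, and let $S=I$. Suppose an estimator returns $k$ unit vectors and always satisfies $\max_eM_{ee}\le\nu$. Then, for some $b$ with $\max_e b_e\le2\min_e b_e$, its excess is

$$\gtrsim \frac{k^2}{\nu\,m\,d^{3/2}\sqrt T}.$$

Both proofs are in Appendix F. Orthonormal outputs have $\nu=1$. For vectors supported on basis cycles, one can take $\nu$ to be the largest number of those cycles through a branch.

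A planar graph has a basis of face cycles of total length at most $2m$. Its MCB therefore satisfies $\sum_c\sqrt{|c|}\le\sqrt{2mk}$. Cubic graphs of logarithmic girth exist by [13]. Combining these facts with the results above gives Table I.

**Table I.** Order of the worst-case excess multiplied by $\sqrt T$, for $T\ge2m$. Constants in the second row depend on the degree and on $k/m$.

| Topology | Minimax | CSD with the best basis |
|---|---|---|
| Ring | $\sqrt n$ | $\sqrt n$ |
| Planar, bounded degree, $k/m$ bounded below | $n$ | $n$ |
| Cubic, girth $\gtrsim\log n$ | $n$ | $\gtrsim n\sqrt{\log n}$ |
| Complete graph | $n^{3/2}$ | $n^2$ |

On the planar grids in the table, no estimator with bounded $\nu$ improves the MCB's worst case by more than a constant factor.

On complete graphs, even the topology-blind estimator of Proposition 3(c) achieves $O(n^{3/2}\sqrt{\log n/T})$. For large $n$, a computationally unrestricted attacker who does not know the topology therefore has a better worst-case generalization guarantee there than the CSD with any basis.

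## VI. Conclusion and Future Work

For the Gaussian DC model with $T\ge2m$, we determined the minimax excess generalization error of orthonormal null-space estimates on every topology, up to absolute constants. The balanced spanning-tree load governs the answer. Cycle-by-cycle TLS has the optimal order on some sparse families and is polynomially suboptimal on complete graphs.

The rule attaining $\Phi$ in general is obtained nonconstructively, and the joint estimator solves a nonconvex problem. Efficient algorithms, the range $T<2m$, and the corresponding limits on detection power remain open.

## Appendix

### A. Properties of the Balanced Load

*Proof of Lemma 1.* (a) The least-norm point minimizes $\langle\rho,\cdot\rangle$ over the polytope. It is therefore an average of minimum spanning trees for the weights $\rho$. By the greedy property, each such tree contains a maximal forest of $F$.

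(b) Let $F'=\{e\in F:\rho_e\le y'\}$. By (a), $\rho'(F')\le\rho(F')$ and $\rho'(F)=\rho(F)$. Hence, for every $y'$,

$$\sum_F(\rho_e-y')_+\le\sum_{F\setminus F'}(\rho_e'-y')\le\sum_F(\rho'_e-y')_+.$$

So $\rho'$ majorizes $\rho$ on $F$, and Karamata's inequality applies.

(c) By (a), a level set of size $\ell$ has load $s/\ell$ for an integer $s$. Since there are no self-loops, (a) excludes load zero, so $s\ge1$. Since $k\ge1$, some level has $s<\ell$. That level gives $\Phi\ge\sqrt{s(\ell-s)}\ge1$. The inequality $\Phi\le\Psi$ holds termwise, and $\Psi\le\sqrt{rk}$ is Cauchy–Schwarz.

(d) Under edge-transitivity, uniqueness of $\rho$ forces $\rho_e=r/m$. If $G$ is 3-edge-connected, contract all branches outside the top level. The result has $s+1$ vertices, $\ell$ branches and minimum degree at least 3. Hence the top load $s/\ell$ is below $2/3$. Take $t=1/3$ in (2). ∎

### B. The Lower Bound

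*Proof of Proposition 1.* The risk of a fixed estimator is continuous in $\Sigma$. Every positive semidefinite matrix with range in $\operatorname{Col}(H_b)$ is an admissible $\Sigma$. We may therefore use any $\Sigma=P\Lambda P$ with $\Lambda\succeq0$ and $P$ in the closure of $\{P_b\}$.

**Step 1: a balanced projection.** By Kirchhoff's formula, $(P_b)_{ee}$ is the probability that $e$ belongs to a random spanning tree with law proportional to $\prod_{f\in\tau}b_f^2$. The means of this exponential family fill the relative interior of the spanning-tree polytope [14, Thm. 3.3]. By compactness, some $P_0$ in the closure has diagonal $\rho$. For edge-transitive $G$, take $P_0=P_{\mathbf 1}$.

For a sublevel set $F$, the block $(P_0)_{FF}$ has eigenvalues in $[0,1]$, rank at most $\operatorname{rk}F$, and trace $\operatorname{rk}F$. It is thus a projection, which forces $(P_0)_{F,E\setminus F}=0$. So $P_0$ is block diagonal over the level sets of $\rho$.

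**Step 2: the prior.** Let $t$ attain the maximum in (2), and let $F=\{e:\kappa_e\ge t\}$. For $0<\eta\le1$, put

$$\Lambda=\operatorname{diag}\big((t\rho_e)^{-1/2}\big),\qquad\lambda=\frac1{\eta\sqrt T}.$$

Draw independent $u_e\in[-\eta,\eta]$ with density $\eta^{-1}\cos^2(\pi u_e/2\eta)$. Let $P$ project onto $\exp(\operatorname{diag}u)\operatorname{Col}(P_0)$, and let $Q=I-P$. Then $P$ lies in the closure of $\{P_b\}$ and commutes with $\Lambda$. Set $\Sigma=\lambda\Lambda P$.

The Bayes excess of $M=M(Z)\in\mathcal M$ is $\lambda L$, where $L=\mathbb E\operatorname{tr}(M\Lambda P)$.

Let $p_e,q_e$ be the $e$th columns of $P,Q$, and put $\alpha_e=P_{ee}$. Since $\alpha_e=\max_{0\ne y\in\operatorname{Col}P}y_e^2/\|y\|^2$, it is within a factor $\exp(4\eta)$ of $\rho_e$. The same argument on the orthogonal complement compares $1-\alpha_e$ with $\kappa_e$.

**Step 3: integration by parts.** Write $\partial_e=\partial/\partial u_e$. Differentiating the projection gives

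$$\partial_eP=p_eq_e^\top+q_ep_e^\top,\qquad \partial_ep_e=-\partial_eq_e=(1-\alpha_e)p_e+\alpha_eq_e.$$

For fixed $M$, it follows that

$$\partial_e(p_e^\top Mq_e)=\alpha_eq_e^\top Mq_e-(1-\alpha_e)p_e^\top Mp_e+(1-2\alpha_e)p_e^\top Mq_e.$$

Let $\varphi(u,Z)$ be the joint density, and put $\xi_e=\partial_e\log\varphi+1-2\alpha_e$. The prior vanishes at the endpoints. Integrating by parts and using $\|q_e\|^2=1-\alpha_e$ gives

$$\mathbb E\,\alpha_e(1-\alpha_e)=\mathbb E\big[\alpha_eq_e^\top(I-M)q_e+(1-\alpha_e)p_e^\top Mp_e-\xi_ep_e^\top Mq_e\big].\tag{3}$$

The prior's Fisher information for $u_e$ is $\pi^2/\eta^2$. Since $I+\Sigma\succeq I$, that of the data is at most

$$\tfrac T2\|\partial_e\Sigma\|_F^2=T\lambda^2\Lambda_{ee}^2\alpha_e(1-\alpha_e)\lesssim\kappa_e/(t\eta^2).$$

Hence $\mathbb E\xi_e^2\lesssim\kappa_e/(t\eta^2)$ for $e\in F$.

**Step 4: summation.** Multiply (3) by $a_e=\sqrt t/(\kappa_e\sqrt{\rho_e})$ and sum over $F$, setting $a_e=0$ elsewhere. The left side is $\gtrsim\sum_F\sqrt{t\rho_e}=\Phi$. We bound the three terms on the right.

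For the first, $a_e\rho_e\le t^{-1/2}$, and

$$\sum_{e\in E}q_e^\top(I-M)q_e=k-\operatorname{tr}(MQ)=\operatorname{tr}(MP).$$

Since $\Lambda P\succeq t^{-1/2}P$, this term is $\lesssim L$.

For the second, $a_e\kappa_e\le\Lambda_{ee}$, so it is also $\lesssim L$.

For the third, put $d_e=a_e\xi_e\Lambda_{ee}^{-1/2}$. Since $\Lambda$ commutes with $P$,

$$\Big|\sum_ea_e\xi_ep_e^\top Mq_e\Big|=\big|\operatorname{tr}\big(\Lambda^{1/2}PM\,Q\operatorname{diag}(d_e)P\big)\big|\le\|\Lambda^{1/2}PM\|_F\,\|Q\operatorname{diag}(d_e)P\|_F.$$

The first factor has mean square at most $L$, because $M^2\preceq M$. The second satisfies

$$\|Q\operatorname{diag}(d_e)P\|_F^2=\tfrac12\sum_{e\ne f}P_{ef}^2(d_e-d_f)^2\le2\sum_ed_e^2\alpha_e(1-\alpha_e).$$

The mean of this expression is

$$\lesssim\sum_Fa_e^2\sqrt{t\rho_e}\,\rho_e\kappa_e\cdot\frac{\kappa_e}{t\eta^2}=\frac{\Phi}{\eta^2}.$$

Altogether, $\Phi\lesssim L+\eta^{-1}\sqrt{L\Phi}$. Thus $L\gtrsim\eta^2\Phi$, and $\lambda L\gtrsim\eta\Phi/\sqrt T$. Taking $\eta=1$ proves the first assertion. Taking $P_0=P_{\mathbf 1}$ proves the second. ∎

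### C. Covering Numbers

The function $g$ is increasing and concave. It satisfies $g(x)\lesssim x^{3/4}$ on $[0,1]$ and $g(1)=\log4$. Since $xg'(x)\le1$,

$$g(\lambda x)\le g(x)+\log\lambda\qquad(\lambda\ge1).\tag{4}$$

Splitting the sum at $4^ix=1$ then gives

$$\sum_{i\in\mathbb Z}2^{-i}g(4^ix)\lesssim\sqrt x.\tag{5}$$

**Lemma 2 (Sums over scales).** For $1\le j\le J$,

$$s_j\lesssim2^{-j}\Phi,\qquad\sum_{i\ge j}2^{-i}h_j(4^i)\lesssim\Phi,\qquad\sum_{i\ge0}2^{-i}h_J(4^i)\lesssim\Psi.$$

*Proof.* Let $W(t)=\#\{e:t\le\kappa_e<1/2\}$. By (2), $W(t)\le\sqrt2\,\Phi/\sqrt t$. The first bound follows from $s_j\le\int_0^{4^{-j}}W(t)\,dt$. The third follows from (5).

In the second sum, branches with $\kappa_e\ge1/2$ contribute $\lesssim\sum_{\kappa_e\ge1/2}\sqrt{\rho_e}\lesssim\Phi$, again by (5). By (4), every other branch of $F_j$ contributes $\lesssim2^{-j}(1+\log(4^j\kappa_e))$. Their total is

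$$\lesssim2^{-j}\Big(W(4^{-j})+\int_{4^{-j}}^1W(t)\frac{dt}t\Big)\lesssim\Phi.\qquad∎$$

*Proof of Proposition 2.* We first record the tensor-power argument. Suppose the $N$th tensor powers of a set of unit vectors span a space of dimension at most $K$. Take $p$ of the vectors with pairwise $\langle v,v'\rangle^{2N}<1/(2K)$. The Gram matrix $A$ of their tensor powers satisfies

$$p^2=(\operatorname{tr}A)^2\le K\|A\|_F^2\le Kp+p^2/2,$$

so $p\le2K$. A maximal such family therefore has at most $2K$ members, and every $v$ in the set has a member $v'$ with

$$\langle v,v'\rangle^{2N}\ge1/(2K).\tag{6}$$

(a) The case $F_j=\emptyset$ is trivial. Otherwise, keep the rows of $H_b$ in $F_j$, and delete one column from each component of $(V,F_j)$. Let $\omega_b$ be the exterior product of the remaining columns. Its nonzero coordinates are $\pm\prod_{e\in\tau}b_e$, where $\tau$ ranges over the maximal forests of $F_j$ and the signs do not depend on $b$.

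The vectors $\omega_b^{\otimes N}$ therefore span a space of dimension at most $K_N$, the number of distinct sums of $N$ indicators of maximal forests.

Choose such a sum $y$ uniformly at random, and write its mean as $N\rho'$. A nonnegative integer variable with mean $x$ has entropy at most $g(x)$, the entropy of the geometric law. Apply this to both $y_e$ and $N-y_e$. Subadditivity of entropy and Lemma 1(b) give

$$\log K_N\le\sum_{F_j}g\big(N\min(\rho'_e,1-\rho'_e)\big)\le h_j(N).\tag{7}$$

If $\theta_i$ are the principal angles between the restricted column spaces for $b$ and $b'$, then

$$\frac{\langle\omega_b,\omega_{b'}\rangle^2}{\|\omega_b\|^2\|\omega_{b'}\|^2}=\prod_i\cos^2\theta_i\le\exp\Big(-\tfrac12\|Q_b^j-Q^j_{b'}\|_F^2\Big).$$

Together with (6) and (7), this proves (a).

(b) Let $\delta_e$ denote a coordinate vector. For $e,f\in F_j$,

$$\|\omega_b\|^2(Q_b^j)_{ef}=\langle\delta_e\wedge\omega_b,\ \delta_f\wedge\omega_b\rangle,$$

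which is a fixed quadratic form in $\omega_b$. Hence the $N$th tensor powers of the matrices $Q_b^jY$ span a space of dimension at most $K_{2N}\le K:=\exp h_J(2N)$.

Put $D=h_J(m)$. Lemma 2 gives $D\le h_J(4^J)\lesssim\Phi\sqrt m$, and Lemma 1(c) gives $D\ge|F_J|$. By (4), for $\lambda\ge1$,

$$h_J\big(\lambda\max(D,m)\big)\le D+m\log_+(D/m)+|F_J|\log\lambda\le D(2+\log\lambda).$$

Take $N=\lceil C\epsilon^{-3}\max(D,m)\rceil$ with $C$ large. Then $\log(2K)\lesssim D\log(2/\epsilon)$ and $\log(2K)\le N\epsilon^2$. Now (6) gives $|\langle v,v'\rangle|\ge1-\epsilon^2/2$, so $v$ is within $\epsilon$ of $v'$ or $-v'$.

There are at most $|F_J|\le D$ distinct nonempty sets $F_j$. The union of their nets proves (b). ∎

### D. Noise Terms

Assume $T\ge2m$, and put $\Gamma=(\mathcal E\mathcal E^\top-TI)/\sqrt T$. We use Dudley's inequality, Gaussian concentration, and the standard norm bounds for Gaussian and sample covariance matrices [15].

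**Lemma 3 (Chaining).** For finitely many integers $j\ge0$, let $\mathcal A_j$ be a set of symmetric matrices. For $i\ge j$, let $\ell_{j,i}\ge i+1$ be nondecreasing in $i$. Suppose that $\mathcal A_j$ has a net with at most $\exp\ell_{j,i}$ elements and radius $2^{-i}\sqrt{2\ell_{j,i}}$ for each $i\ge j$, and that $\sum_{i\ge j}2^{-i}\ell_{j,i}\le\Theta$. Then

$$\zeta=\sup_j\sup_{A,A'\in\mathcal A_j}\big[\langle A-A',\Gamma\rangle-2^j\|A-A'\|_F^2\big]$$

satisfies $\mathbb E\zeta^2\lesssim\Theta^2$.

*Proof.* The variable $\zeta$ is nonnegative and convex in $\Gamma$. By Jensen's inequality, we may replace $TI$ by $\mathcal E'\mathcal E'^\top$, where $\mathcal E'$ is an independent copy of $\mathcal E$. Rotating the Gaussian pair then lets us take

$$\Gamma=(\mathcal E\mathcal E'^\top+\mathcal E'\mathcal E^\top)/\sqrt T.$$

Given $\mathcal E'$, the variable $\langle A,\Gamma\rangle$ is centered Gaussian with standard deviation at most $s\|A\|_F$. Here $s=2\|\mathcal E'\|/\sqrt T$ and $\mathbb Es^4\lesssim1$.

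Let $\Xi$ be the supremum of

$$\frac{|\langle A-A',\Gamma\rangle|}{\|A-A'\|_F\sqrt{\ell_{j,i+1}}}$$

over $j\le i$ and distinct $A,A'$ in the union of the nets of $\mathcal A_j$ at levels $i$ and $i+1$. For $y\ge4$, a union bound gives

$$\Pr(\Xi>sy\mid\mathcal E')\le\sum_{j\le i}8\exp\big((2-y^2/2)\ell_{j,i+1}\big)\lesssim\exp(-y^2/4).$$

Thus $\mathbb E\,\Xi^4\lesssim1$.

For $A\in\mathcal A_j$, let $A_i$ be a nearest point of the level-$i$ net. Then $A_i\to A$ and $\|A_{i+1}-A_i\|_F\lesssim2^{-i}\sqrt{\ell_{j,i+1}}$. Telescoping gives $|\langle A-A_j,\Gamma\rangle|\lesssim\Xi\Theta$. Since $\ell_{j,j+1}\le2^{j+1}\Theta$, we also have

$$|\langle A_j-A_j',\Gamma\rangle|\lesssim\Xi\big(\Theta+\sqrt{2^j\Theta}\,\|A-A'\|_F\big).$$

Maximizing over the value of $\|A-A'\|_F$ gives $\zeta\lesssim(1+\Xi^2)\Theta$. ∎

We need two further estimates. First, let $\chi=\sup_{U\in\mathcal U_{\bar Z}}\langle U,\mathcal E\rangle$, with $\chi=0$ if the set is empty. Conditionally on $\bar Z$, Proposition 2(b), Dudley's inequality and concentration give

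$$\mathbb E\chi^4\lesssim\Phi^2m.\tag{8}$$

Let $Q=Q_b^j$ be the true projection, and let $Q'$ lie in the closure of $\mathcal Q_j$. Since $Q\bar Z=0$ and the ranks agree,

$$\|Q'Z\|_F^2-\|QZ\|_F^2=\|Q'\bar Z\|_F^2+2\langle Q'\bar Z,\mathcal E\rangle+\sqrt T\langle Q'-Q,\Gamma\rangle.$$

Using $|\langle Q'\bar Z,\mathcal E\rangle|\le\chi\|Q'\bar Z\|_F$, we obtain

$$\tfrac12\|Q'\bar Z\|_F^2\le\|Q'Z\|_F^2-\|QZ\|_F^2+2\chi^2+\sqrt T\langle Q-Q',\Gamma\rangle.\tag{9}$$

Second, write $\bar Z=AX$, where $AA^\top=\Sigma$ and $X$ is an $r\times T$ standard Gaussian matrix. With $w=T/\lambda_{\min}(XX^\top)$, every projection $Q'$ satisfies

$$\operatorname{tr}(Q'\Sigma)\le w\|Q'\bar Z\|_F^2/T.\tag{10}$$

For $T\ge r\ge2$ and $q=T-r+1$, [16, Prop. A.3] implies $\Pr(\|X^+\|\ge y)\le(3\sqrt T/(qy))^q$. Here $q\ge T/2$ and $q\ge m+2\ge5$. Hence $\Pr(w\ge y^2)\le(6/y)^q$, and

$$\mathbb Ew^2\lesssim1,\qquad\Pr(w>144)\le2^{-m}.\tag{11}$$

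### E. The Upper Bounds

*Proof of Proposition 3(a).* Let $F=\{e:\rho_e\le1/2\}$, and let $\Pi$ be the coordinate projection onto $E\setminus F$. Since $\sum_F(P_b)_{ee}\le\operatorname{rk}F=\rho(F)$ and $\operatorname{tr}P_b=r$,

$$\|P_b-\Pi\|_F^2=\sum_F(P_b)_{ee}+\sum_{E\setminus F}\big(1-(P_b)_{ee}\big)\le\sum_e\mu_e\le\Psi.$$

So $\mathcal Q_J$ has squared diameter at most $4\Psi$.

Apply Lemma 3 to the single class $\mathcal A_0=\mathcal Q_J$, with $\ell_{0,i}=h_J(4^i)+i+1$. Proposition 2(a) and Lemma 2 allow $\Theta\lesssim\Psi$. For the joint estimator $Q'$, (9) gives

$$\tfrac12\|Q'\bar Z\|_F^2\le2\chi^2+\sqrt T(\zeta+4\Psi).$$

The claim follows from (8), (10), (11) and Cauchy–Schwarz. ∎

*Proof of Proposition 3(b).* The $\mathcal M$-valued rules form a convex weak\*-compact subset of $L^\infty$. Each risk is affine and weak\*-continuous, because $Z$ has a density. By the minimax theorem [17], it suffices to bound the Bayes risk of every finitely supported prior on $(b,S)$.

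Fix such a prior. Let $(b',S',X',\mathcal E')$ be a conditionally independent copy of $(b,S,X,\mathcal E)$ given $Z$. Put

$$\bar Q_j=\mathbb E[Q_b^j\mid Z],\qquad v_j=\operatorname{tr}(\bar Q_j-\bar Q_j^2)=\tfrac12\mathbb E\big[\|Q_b^j-Q_{b'}^j\|_F^2\mid Z\big].$$

Let $\hat\jmath=\hat\jmath(Z)$ be the first index with $v_j\ge s_j$. It exists because $s_J=0$. We claim that

$$2^{\hat\jmath}v_{\hat\jmath}\lesssim\Phi.\tag{12}$$

If $\hat\jmath=1$, then $v_1\le\operatorname{rk}F_1\le\sum_{F_1}\sqrt{\rho_e}\le2\Phi$. If $\hat\jmath=j>1$, note that $Q_b^j-Q_b^{j-1}$ is a projection of rank at most $s_{j-1}$. Hence $v_j\le2v_{j-1}+2s_{j-1}\le4s_{j-1}$, and Lemma 2 gives (12).

The matrix $M_0=2\bar Q_{\hat\jmath}-\bar Q_{\hat\jmath}^2$ satisfies

$$0\preceq M_0\preceq I,\qquad M_0\preceq2\bar Q_{\hat\jmath},\qquad\operatorname{tr}M_0=k-s_{\hat\jmath}+v_{\hat\jmath}\ge k.$$

Output $M=kM_0/\operatorname{tr}M_0\in\mathcal M$. With $Q=Q_b^{\hat\jmath}$ and $Q'=Q_{b'}^{\hat\jmath}$, conditional independence gives

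$$\mathbb E\operatorname{tr}(M\Sigma)\le2\,\mathbb E\operatorname{tr}(Q'\Sigma).$$

Apply Lemma 3 to $\mathcal A_j=\mathcal Q_j$ for $1\le j\le J$, with $\ell_{j,i}=h_j(4^i)+i+1$. Lemma 2 allows $\Theta\lesssim\Phi$. Add (9) to its version with the two copies exchanged. Both copies produce the same $Z$, so the empirical residuals cancel, leaving

$$\tfrac12\|Q'\bar Z\|_F^2\le2\chi^2+2\chi'^2+\sqrt T(\zeta+\zeta'+2\Delta),\qquad\Delta=2^{\hat\jmath}\|Q-Q'\|_F^2.$$

The variables $\chi',\zeta'$ have the same laws as $\chi,\zeta$. By (12), $\mathbb E\Delta\lesssim\Phi$, and always $\Delta\le2m^{3/2}$. Therefore (11) yields

$$\mathbb E[w\Delta]\le144\,\mathbb E\Delta+Cm^{3/2}2^{-m/2}\lesssim\Phi.$$

Now use (10), and apply Cauchy–Schwarz to the remaining terms. The Bayes excess is $\lesssim(\Phi\sqrt m+\Phi\sqrt T)/T\lesssim\Phi/\sqrt T$. ∎

*Proof of Proposition 3(c).* Minimize $\|QZ\|_F$ over the closure of the union of $\{Q_b\}$ over all connected topologies with $n$ buses and $m$ labelled, oriented branches. There are at most $n^{2m}$ of them.

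Put $s=\min(r,k)$, so that $ms\le2rk$. By concavity, each topology has $h_J(N)\le m\,g(Ns/m)$. The union has squared diameter at most $2s$.

Let $j$ be the least integer with $4^js\ge m\log n$. Apply Lemma 3 to the union, as the single class $\mathcal A_j$, with

$$\ell_{j,i}=m\,g(4^is/m)+2m\log n+i+1.$$

By (5), we may take $\Theta\lesssim\sqrt{ms\log n}$, and $2^js$ obeys the same bound. For the enlarged class, taking the union of the nets in Proposition 2(b) gives $(\mathbb E\chi^4)^{1/2}\lesssim\sqrt{rkm}+m\log n$. Conclude as in part (a). ∎

### F. Cycle-Basis Estimators and Isotropic States

*Proof of Proposition 4.* Fix a cycle of length $\ell$, and restrict all matrices to its branches.

For the upper bound, the derivation of (9) applies to the rank-one projections onto the true and estimated null vectors. We may replace $\chi$ by $\|\mathcal E_c\Pi\|$, where $\Pi$ projects onto the row space of $\bar Z_c$, which has dimension less than $\ell$. Also $\langle Q-Q',\Gamma_c\rangle\le2\|\Gamma_c\|$. The standard bounds $\mathbb E\|\mathcal E_c\Pi\|^4\lesssim\ell^2$ and $\mathbb E\|\Gamma_c\|^2\lesssim\ell$, together with (10) and (11), give excess $\lesssim\sqrt{\ell/T}$.

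For the lower bound, take $S=I$ and $b_e^2=\beta=\sqrt{\gamma/T}\le1$. The cycle's signal covariance has eigenvalues $\theta_i=\beta(2-2\cos(2\pi i/\ell))$. They lie in $[0,4\beta]$ and have mean $2\beta$. Hence $U=\{i:\theta_i\ge\beta\}$ has at least $\ell/3$ elements. Work in the eigenbasis, and put $x=\mathbb E\|\hat{\mathbf n}_U\|^2$. The cycle's excess is at least $\beta x$.

We use rotation equivariance, as in [6]. For a rotation $O$ of the $(i,j)$ plane, $\hat{\mathbf n}(OZ)=\pm O\hat{\mathbf n}(Z)$ almost surely. Differentiate $\mathbb E[\hat n_i(OZ)\hat n_j(OZ)]$ at $O=I$ in two ways: through this identity, and through the Gaussian density of $OZ$. This gives

$$\mathbb E[\hat n_i^2-\hat n_j^2]=\Big(\frac{\theta_i}{1+\theta_i}-\frac{\theta_j}{1+\theta_j}\Big)\mathbb E\big[\hat n_i\hat n_j(ZZ^\top)_{ij}\big].$$

Sum over $i\notin U$ and $j\in U$. The row blocks $Z_U$ and $Z_{U^c}$ are independent, and their independent Gaussian entries have variances at most 5. Thus $\mathbb E\|Z_{U^c}Z_U^\top\|^2\lesssim\ell T$, and

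$$|U|-\ell x\le8\beta\,\mathbb E\big[\|Z_{U^c}Z_U^\top\|\,\|\hat{\mathbf n}_U\|\big]\lesssim\beta\sqrt{\ell Tx}\le\ell\sqrt x.$$

It follows that $x\gtrsim1$. Summing over the $k$ cycles finishes the proof. ∎

*Proof of Proposition 5.* Draw the $b_e$ independently and uniformly from $\{\sqrt\beta,2\sqrt\beta\}$. Switching one $b_e$ changes $\Sigma$ by $\lesssim\beta\sqrt d$ in Frobenius norm. Both snapshot covariances dominate $I$, so the Kullback–Leibler divergence between the two data laws is $\lesssim T\beta^2d$.

Let $y_e$ be the difference between the two posterior probabilities of $b_e$, given $Z$ and all other susceptances. By Pinsker's inequality, $\mathbb Ey_e^2\le\mathbb E|y_e|\le C\beta\sqrt{dT}$. The corresponding conditional variance of $b_e$ is $\beta(1-y_e^2)/4$.

Let $\mathbf h_v$ be the column of $H_b$ at bus $v$, so that $\operatorname{tr}(M\Sigma)=\sum_v\mathbf h_v^\top M\mathbf h_v$. For each branch $e$ at $v$, the same conditioning and $M\succeq0$ give

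$$\mathbb E\,\mathbf h_v^\top M\mathbf h_v\ge\frac\beta4\,\mathbb E\big[M_{ee}(1-y_e^2)\big].$$

Average over the branches at $v$, and then sum over $v$. Since $\operatorname{tr}M=k$ and $M_{ee}\le\nu$, the Bayes excess is at least

$$\frac{\beta}{2d}\big(k-C\nu m\beta\sqrt{dT}\big).$$

Choosing $\beta=k/(2C\nu m\sqrt{dT})$ proves the claim. ∎
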